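# Selection by Cross-Validated Supervised Principal Components: Sharp Limits in a One-Factor Model

Claude

*Autonomous unpublished manuscript*

Supervised principal components screens genes at a threshold chosen by cross-validation. Bair, Hastie, Paul, and Tibshirani (2006) left open whether this choice finds the right genes. We answer the question in a Gaussian one-factor model with $N$ patients and $p$ genes. A growing number $k$ of the genes have loadings of constant order, and the rest are independent noise. We assume that $\log N\asymp\log p$ and $k^2\le\min(N,p)^{1-\delta}$, so that a fixed threshold selects perfectly. Cross-validation is far more demanding. With a fixed number of splits it succeeds when $k\ll\sqrt{\log p}$ and fails when $k\gg\sqrt{\log p}$. Repeating the splits helps, but only up to a limit. For $k=p^\alpha$ there is a critical training fraction $(1-2\alpha)/(1+2\alpha)$. Below it, the transition to exact selection occurs at about $k^2/\log p$ repeats. Above it, polynomially many false genes are selected, however many repeats are made. We also find the limit distribution of the number of false genes.

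KEY WORDS: Cross-validation; Factor model; Gene expression; Screening; Variable selection.

## 1. INTRODUCTION

We consider the problem of identifying, among many genes, the pathway that predicts an outcome $Y$. The method of Bair et al. (2006) keeps the genes whose univariate score exceeds a threshold $\theta$, and regresses $Y$ on their first principal component. Its theory uses a threshold of the right size, whereas its users choose $\theta$ by cross-validation. The first open problem listed in that article is whether the theory extends to this choice. We show how far it extends, in an example where the screening itself is easy.

Suppose that $k$ genes measure one latent factor, and that a noise gene passes the screen. The principal component gives this gene little weight. On held-out patients it lowers the log-likelihood by about $(\log p)/k^2$ on average, with a random error of size $\sqrt{\log p}/k$. As the threshold falls, the validation curve therefore behaves like a random walk with a slight downward drift. It peaks after about $k^2/\log p$ false genes.

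Different splits mostly admit different noise genes. Averaging over $R$ splits thus divides the variance by $R$, and it might seem that enough repeats will always cure the problem. But a few noise genes pass the screen in two splits at once. Such a gene looks useful on the held-out patients of each split, because some of them were training patients in the other. These rare genes leave a fluctuation that averaging cannot remove. We compute its size and show that it sets a sharp limit on the size of a recoverable pathway.

Paul, Bair, Hastie, and Tibshirani (2008) and Giglio, Xiu, and Zhang (2023) extended the theory of supervised principal components, for tuning parameters that satisfy rate conditions. We know of no earlier analysis of the genes selected by the cross-validated threshold. For a fixed list of linear models, Shao (1993) and Zhang (1993) showed that consistent selection needs a vanishing training fraction, even if all splits are used; see also Yang (2007). Here a fixed fraction can suffice. Prediction-based tuning of the lasso can be inconsistent for selection (Leng, Lin, and Wahba 2006; Meinshausen and Bühlmann 2006; Lyu, Tai, Kolar, and Aragam 2024), with shrinkage favoring larger models. Here the drift favors the correct model, and the failure comes from noise.

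Two of our ideas have precedents. Maillard (2021) approximated cross-validation curves by Brownian motion with drift in density estimation. The observation that noise variables seldom recur across subsamples underlies stability selection (Meinshausen and Bühlmann 2010).

Section 2 defines the procedure and the model, Section 3 states the results, and Section 4 applies them to common schemes. Section 5 gives the proofs and Section 6 discusses limitations. Two lemmas are proved in the Appendix.

## 2. CROSS-VALIDATED SUPERVISED PRINCIPAL COMPONENTS

### 2.1 Description

For a set $I$ of patients, the score of gene $j$ is
$$z_j^I=\mathbf x_{I,j}^T\mathbf y_I/\|\mathbf y_I\|.$$
This is the score analyzed by Bair et al. (2006, sec. 9.4), scaled to be standard normal for a noise gene. We write $z_j$ for the score on all $N$ patients.

A *split* has a training set $I$ of size $n=\rho N$ and a validation set of size $n'=N-n$. We ignore rounding, and write $\mathbf X',\mathbf y'$ for the validation data. For each $\theta>0$:

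1. Keep the genes with $|z_j^I|\ge\theta$.
2. Let $\mathbf w_\theta$ be the leading right singular vector of their training matrix, padded with zeros. It is zero if no gene is kept.
3. Compute one of the criteria
$$\text{(LR)}\quad n'\log\frac{\|\mathbf y'\|^2}{\min_b\|\mathbf y'-b\mathbf X'\mathbf w_\theta\|^2},\qquad\quad\text{(SE)}\quad-\|\mathbf y'-\hat b_\theta\mathbf X'\mathbf w_\theta\|^2,$$
where $\hat b_\theta$ is the least squares slope on the training set.

Bair et al. used both the likelihood ratio and squared error, and our results hold for either.

One *repeat* consists either of the $V$ splits of a random $V$-fold partition, so that $\rho=1-1/V$, or of one random split with any $\rho\in(0,1)$. In the second case we put $V=1$. The criterion is averaged over the $VR$ splits of $R$ independent repeats, and $\hat\theta$ is its largest maximizer. The selected set is $\hat{\mathcal P}=\{j:|z_j|\ge\hat\theta\}$.

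### 2.2 An Underlying Model

The patients are independent copies of
$$Y=\beta U+\tau\varepsilon,\qquad X_j=a_jU+\varepsilon_j,\quad j=1,\dots,p,\tag{1}$$
where $U,\varepsilon,\varepsilon_1,\dots,\varepsilon_p$ are independent standard normals. The pathway $\mathcal P=\{j:a_j\ne0\}$ has $k$ genes. Put $\lambda=\|\mathbf a\|^2$ and $\psi=\operatorname{corr}(Y,U)$. As $p\to\infty$ we assume the following.

- **C1.** The constants $\beta,\tau>0$ are fixed, and $|a_j|$ is bounded away from $0$ and $\infty$ on $\mathcal P$. Thus $\lambda\asymp k$.
- **C2.** We have $k\to\infty$, $\log N\asymp\log p$, and $k^2\le\min(N,p)^{1-\delta}$ for a fixed $\delta>0$.
- **C3.** The values $\rho$ and $V$ are fixed, and $R\ge1$ may depend on $p$ in any way.

These conditions allow $p\gg N$. The pathway scores are of order $\sqrt N$, so the fixed threshold $\sqrt{2\log p}$ selects exactly $\mathcal P$ with probability tending to 1.

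## 3. CONSISTENCY AND ITS LIMITS

Let $F=|\hat{\mathcal P}\setminus\mathcal P|$ be the number of false genes. Define
$$\gamma=\frac{1-\rho}{1+\rho},\qquad m_A=\frac{k^2}{R\log p},\qquad m_B=\frac{(k^2p^{-\gamma})^{1/(1-\gamma)}}{\sqrt{\log p}},\qquad m_*=m_A+m_B.\tag{2}$$
Repetition reduces $m_A$ but leaves $m_B$ unchanged. Neither term involves $N$.

**Theorem 1.** Under (1) and C1–C3, $\mathbb P(\mathcal P\subseteq\hat{\mathcal P})\to1$, and the following hold.

(a) If $m_*\to0$, then $\mathbb P(\hat{\mathcal P}=\mathcal P)\to1$.

(b) If $m_*\to\infty$, then $F=O_P(m_*)$ and $\limsup\mathbb P(\hat{\mathcal P}=\mathcal P)\le1/2$.

(c) If $\log m_*/\sqrt{\log p}\to\infty$, then $\log F/\log m_*\to1$ in probability.

To give the limit distribution, define for $t>0$
$$h=\frac{(1-\rho)\psi^4t^2}{\rho(1-\psi^2)\lambda^2},\qquad\Gamma=\frac{\rho\sqrt\gamma\,(1-\psi^2)}{\pi}\Big(\frac{\pi t^2}{2}\Big)^{(1+\gamma)/2}p^{-\gamma}.\tag{3}$$
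With $t^2=2\log(p/m_*)$, put $\nu_A=1/(VRh)$, $\nu_B=(\Gamma/h)^{1/(1-\gamma)}$, and $\nu=\nu_A+\nu_B$. When $m_*\to\infty$ we have $\nu_A\asymp m_A$ and $\nu_B\asymp m_B$.

**Theorem 2.** Assume (1) and C1–C3, and suppose that $m_*\to\infty$ and $\nu_A/\nu\to\omega\in[0,1]$. Then $F/\nu$ converges in distribution to the maximizer over $x\ge0$ of
$$2\sqrt\omega\,W(x)+2(1-\omega)^{(1-\gamma)/2}\,G\,x^{(1+\gamma)/2}-x,\tag{4}$$
where $W$ is a standard Brownian motion and $G$ is an independent standard normal.

If $\omega>0$, the maximizer is positive almost surely, by the law of the iterated logarithm at $0$. If $\omega=0$, it equals $\{(1+\gamma)G_+\}^{2/(1-\gamma)}$ and is positive with probability $1/2$.

**Corollary 1.** Assume (1) and C1–C3, with $k=p^{\alpha+o(1)}$ and $0<\alpha<1/2$. Put
$$\rho_*=\frac{1-2\alpha}{1+2\alpha}.$$

(a) If $\rho<\rho_*$, then $\mathbb P(\hat{\mathcal P}=\mathcal P)$ tends to 1 when $R\gg k^2/\log p$, and to 0 when $R\ll k^2/\log p$.

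(b) If $\rho>\rho_*$, then for every sequence $R$ we have $F\ge p^{(2\alpha-\gamma)/(1-\gamma)-o_P(1)}$ and $\mathbb P(\hat{\mathcal P}=\mathcal P)\to0$.

(c) If $\rho>1-2\alpha$, then for every sequence $R$ the false fraction $F/|\hat{\mathcal P}|$ tends to 1 in probability.

*Proof.* We have $m_B=p^{(2\alpha-\gamma)/(1-\gamma)+o(1)}$. The exponent is negative when $\rho<\rho_*$, positive when $\rho>\rho_*$, and larger than $\alpha$ when $\rho>1-2\alpha$. Apply Theorem 1, and Theorem 2 with $\omega=1$. ∎

## 4. EXAMPLE: COMMON SCHEMES

For their lymphoma data, Bair et al. averaged five repeats of two-fold cross-validation. Under (1), C1, and C2, this scheme is consistent for selection if $k\ll\sqrt{\log p}$. If $k\gg\sqrt{\log p}$, Theorem 2 gives
$$\frac{20\,\psi^4\log(p/k^2)}{(1-\psi^2)\lambda^2}\,F\ \xrightarrow{d}\ \arg\max_{x\ge0}\{2W(x)-x\}.$$
Once $k\gg\log p$, almost every selected gene is false.

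Table 1 shows what unlimited repetition can achieve. In this respect fewer folds are better.

*Table 1. Critical Exponents for $k=p^\alpha$ Under Model (1) and C1–C3*

| Folds | Enough repeats give exact selection below, and no number does above | The false fraction tends to 1 for every $R$ above |
|---|---|---|
| 2 | $1/6$ | $1/4$ |
| 5 | $1/18$ | $1/10$ |
| 10 | $1/38$ | $1/20$ |
| $V$ | $1/(4V-2)$ | $1/(2V)$ |

## 5. THEORETICAL RESULTS

### 5.1 Setup

Write $L=\log p$ and $H=L/k^2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-K})$ for every $K$. Constants $c,C>0$ depend only on the fixed quantities in C1–C3.

Let $m(\theta)=(p-k)\mathbb P(|G|\ge\theta)$ be the expected number of noise genes that pass the threshold $\theta$, and let $\theta(m)$ be the inverse function. Put $m_1=k^2L^3$ and $\theta_1=\theta(m_1)$. Uniformly for $1/L\le m\le m_1$, the threshold $\theta=\theta(m)$ satisfies
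$$\theta^2\sim2\log(p/m)\asymp L,\qquad e^{-\theta^2/2}\sim\sqrt{\pi/2}\;\theta\,m/p.\tag{5}$$

For a split $I$, consider the fit that uses exactly the genes in $\mathcal P$. Let $d,\mathbf u,\mathbf w$ be its leading singular value and left and right singular vectors, with $\mathbf a^T\mathbf w\ge0$. Let $\mathbf r$ be its validation residual. Write $D_I(\theta)$ for the criterion at $\theta$ minus the criterion of this fit. For (SE) we divide by $\tau^2$. Then $\hat\theta$ maximizes $D=\operatorname{ave}_ID_I$.

For $j\notin\mathcal P$ define
$$g_j^I=\mathbf x_{I,j}^T\mathbf u,\qquad e_j^I=\mathbf x_{I^c,j}^T\mathbf r/\|\mathbf r\|,\qquad 1_j^I(\theta)=1\{|z_j^I|\ge\theta\},$$
and let $M_I(\theta)=\sum_{j\notin\mathcal P}1_j^I(\theta)$.

Let $\mathcal G$ be generated by the splits, the factor values $\mathbf U$, the outcomes, and the pathway genes. Given $\mathcal G$, the variables $z_j,z_j^I,g_j^I,e_j^I$ are jointly normal, with mean 0 and variance 1, and these collections are iid over $j\notin\mathcal P$. Moreover, $e_j^I$ is independent of $(z_j^I,g_j^I)$.

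### 5.2 Expansion of the Criterion

Put $c_0=(\beta/\tau\lambda)\sqrt{(1-\rho)/\rho}$, so that $h=c_0^2\psi^2t^2$.

**Lemma 1.** For each split there are $\mathcal G$-measurable numbers $c_I,c_I'$ such that w.o.p. the following hold, with deterministic error bounds.

(a) We have $c_I\sim c_I'\sim c_0$, $\ \|\mathbf u-\mathbf U_I/\sqrt n\|=o(1)$, and $\big\|\mathbf r/\|\mathbf r\|-\boldsymbol\varepsilon_{I^c}/\sqrt{n'}\big\|=o(1)$.

(b) We have $D_I(\theta)\le-1$ whenever $\theta\le\theta_1$ or some gene of $\mathcal P$ is dropped.

(c) For all $\theta\in[\theta_1,L]$,
$$D_I(\theta)=\sum_{j\notin\mathcal P}1_j^I(\theta)\{2c_Ig_j^Ie_j^I-(c_I'g_j^I)^2\}+O\big(N^{-\delta/3}M_I(\theta)/k^2\big).$$

(d) All noise scores are smaller than $L$ in absolute value. For $j\in\mathcal P$, $z_j^I=a_j\psi\sqrt n+O(L)$ and $z_j=a_j\psi\sqrt N+O(L)$.

In addition, $\mathbb E\sup_\theta D_I(\theta)^2\le p^C$.

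Redefine $c_I=c_I'=0$ when (a) fails, which is an event in $\mathcal G$. Set
$$S(\theta)=\sum_{j\notin\mathcal P}\operatorname{ave}_I\,1_j^I(\theta)\,c_Ig_j^Ie_j^I,\qquad Q(\theta)=\sum_{j\notin\mathcal P}\operatorname{ave}_I\,1_j^I(\theta)\,(c_I'g_j^I)^2.$$

When $R$ is very large, the conclusions of Lemma 1 may fail for some splits. By the Cauchy–Schwarz inequality, the expected contribution of these splits to the suprema of $|D|$, $|S|$, and $Q$ is $O(p^{-K})$ for every $K$. So is their expected proportion.

Markov's inequality at $O(L)$ dyadic values of $m$ shows that $\operatorname{ave}_IM_I(\theta)\le L^2\{m(\theta)+1/L\}$ for all $\theta\ge\theta_1$, with probability tending to 1. Hence, with probability tending to 1,
$$D(\theta)=2S(\theta)-Q(\theta)+o(H)\{m(\theta)+1/L\}\quad\text{uniformly on }[\theta_1,L],\tag{6}$$
and
$$\begin{gathered}D(L)\ge-p^{-2},\qquad D(\theta)\le p^{-2}\ \text{ for }\theta\ge L,\\ D(\theta)\le-\tfrac12\ \text{ for }\theta\le\theta_1\text{ and for }\theta\ge\min_{j\in\mathcal P}|z_j|.\end{gathered}\tag{7}$$
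The last assertion holds because, by (d), such a threshold drops a pathway gene in training. In particular, $\mathbb P(\mathcal P\subseteq\hat{\mathcal P})\to1$.

### 5.3 Fluctuations of the Averaged Criterion

Define
$$v(m)=m/R+L^{(1+\gamma)/2}p^{-\gamma}m^{1+\gamma},\quad\text{so that}\quad\frac{v(m)}{Hm^2}=\frac{m_A}{m}+\Big(\frac{m_B}{m}\Big)^{1-\gamma}.\tag{8}$$
For one noise gene, let $\Psi_\theta=\operatorname{ave}_I1_j^I(\theta)|c_Ig_j^Ie_j^I|$.

**Lemma 2.** On an event in $\mathcal G$ whose probability tends to 1, the following hold conditionally on $\mathcal G$. Here $m=m(\theta)$ and $m'=m(\theta')$ are any sequences in $[1/L,m_1]$.

(a) We have $\mathbb ES(\theta)=0$. If $\theta\sim\theta'\sim t$, and $h,\Gamma$ are given by (3), then $\mathbb EQ(\theta)\sim hm$ and
$$\operatorname{cov}\{S(\theta),S(\theta')\}\sim h\Big[\frac{\min(m,m')}{VR}+\Gamma(mm')^{(1+\gamma)/2}\exp\Big\{-\frac{\rho(\theta-\theta')^2}{2(1-\rho^2)}\Big\}\Big].$$

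(b) We have $p\,\mathbb E\Psi_\theta^2\asymp\operatorname{var}S(\theta)\asymp Hv(m)$ and $\operatorname{var}Q(\theta)\le CH^2v(m)$.

(c) If $m\to\infty$, then $p\,\mathbb E[\Psi_\theta^2;\Psi_\theta^2>\epsilon Hv(m)]=o(Hv(m))$ for every $\epsilon>0$.

From now on we condition on $\mathcal G$ and work on this event.

We use a standard maximal inequality. For a pointwise ordered family of functions with envelope $\Psi$, the expected supremum of the absolute centered sum over $p$ iid observations is at most $C(p\,\mathbb E\Psi^2)^{1/2}$. Indeed, the subgraphs are nested, so the family has bounded VC index and polynomial covering numbers (van der Vaart and Wellner 1996, thms. 2.6.7 and 2.14.1). Separating the positive and negative parts of $c_Ig_j^Ie_j^I$ expresses the summands of $S$ as a difference of two such families. Therefore
$$\mathbb E\sup_{\theta\ge\theta(m)}|S(\theta)|\le C\sqrt{Hv(m)}.\tag{9}$$

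**Lemma 3.** For $1/L\le m_0\le m_1$,
$$\mathbb P\{D(\theta)\ge D(L)\text{ for some }\theta\le\theta(m_0)\}\le C\Big\{\frac{v(m_0)}{Hm_0^2}\Big\}^{1/2}+C\frac{v(m_0)}{m_0^2}+o(1).$$

*Proof.* By (7), we need only consider $m(\theta)\le m_1$. Take a block $m\le m(\theta)\le\min(2m,m_1)$, where $m=2^im_0$.

By monotonicity and Chebyshev's inequality, $Q\ge cHm$ on the block, except with probability $Cv(m)/m^2$. By (9), $|S|\le cHm/4$ on the block, except with probability $C\{v(m)/(Hm^2)\}^{1/2}$. When both bounds hold, (6) gives $D\le-cHm/3<-p^{-2}\le D(L)$. The exceptional probabilities decrease geometrically in $i$, because $\gamma<1$. ∎

### 5.4 The Limit Distribution

*Proof of Theorem 2.* By C2, $m_*\le Ck^2/L$, so $m_*\to\infty$ implies $H\to0$. Lemma 3 with $m_0=K\nu$, together with (8), gives $m(\hat\theta)=O_P(\nu)$.

Fix $K$ and put $\theta_x=\theta(x\nu)$ for $0\le x\le K$. By Lemma 2 and monotonicity, $Q(\theta_x)/(h\nu)\to x$ uniformly in probability. The covariance function of $S(\theta_x)/(h\nu)$ converges to
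$$\omega\min(x,x')+(1-\omega)^{1-\gamma}(xx')^{(1+\gamma)/2}.$$
This convergence is uniform, by Lemma 2(a) away from zero and by (9)'s envelope $\Psi_\theta$ with Lemma 2(b) near zero.

We apply the central limit theorem for classes of functions that change with the sample size (van der Vaart and Wellner 1996, thm. 2.11.22). It gives weak convergence in the supremum norm under three conditions:

- The normalized envelopes have bounded second moments and satisfy Lindeberg's condition. This is Lemma 2(b,c).
- The covering numbers are uniformly polynomial. This was noted before (9).
- The covariances converge, and the increments are asymptotically equicontinuous in $L^2$. This follows from uniform convergence to a continuous covariance.

Hence $(2S-Q)(\theta_x)/(h\nu)$ converges weakly to the process (4) on $[0,K]$.

The limit has continuous paths and tends to $-\infty$. It is Gaussian with nondegenerate increments, so its maximizer is almost surely unique (Kim and Pollard 1990, lemma 2.6). By (6) and (7), the tight sequence $m(\min(\hat\theta,L))/\nu$ maximizes the normalized process up to $o_P(1)$ on any fixed interval $[0,K]$ that contains it. It therefore converges to the maximizer of (4). Since $m(L)\to0$, so does $m(\hat\theta)/\nu$.

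Finally, the number of noise genes with $|z_j|\ge\theta_x$ is binomial with mean $x\nu$ and is monotone in $x$. After division by $\nu$, it converges to $x$ uniformly on $[0,K]$ in probability. Thus $F/\nu=m(\hat\theta)/\nu+o_P(1)$. ∎

### 5.5 Consistency and Inconsistency

*Proof of Theorem 1(a).* By passing to subsequences, we may assume that $R\to\infty$ or that $R$ is constant.

Suppose that $R\to\infty$. Then $v(1)\to0$, and $v(1)/H\to0$ by (8). Choose $m_0\ge1/L$ tending to zero so slowly that the bound in Lemma 3 tends to zero. Then $\hat\theta>\theta(m_0)$ with probability tending to 1, and $\mathbb P(F>0)\le m_0+o(1)$.

Suppose that $R$ is constant. Then $H\to\infty$, and w.o.p. Lemma 1 holds for every split. By Lemma 3, $D<D(L)=0$ for all $\theta\le\theta(K)$, except with probability $O(1/K)+o(1)$.

The expected number of pairs $(I,j)$ with $j\notin\mathcal P$ and $|z_j^I|\ge\theta(K)$ is $VRK$. With probability tending to 1, all of them satisfy $|g_j^I|\ge\psi\theta(K)/2$ and $|e_j^I|\le H^{1/4}$. Each then contributes at most $-cH$ in Lemma 1(c), so $D\le0$ on $[\theta(K),L]$. By Lemma 1(b,d), $D\le0$ beyond $L$ as well. Thus $L$ is a maximizer, so $\hat\theta\ge L$ and $F=0$. Now let $K\to\infty$.

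*Proof of Theorem 1(b).* Apply Theorem 2 along subsequences on which $\nu_A/\nu$ converges.

*Proof of Theorem 1(c).* The upper bound follows from (b). For the lower bound, choose $\Delta\to\infty$ with $\Delta\sqrt L=o(\log m_*)$, and fix an integer $K$. Put $t_i=\theta(m_*)+i\Delta$ and $s_i^2=\operatorname{var}S(t_i)$ for $1\le i\le K+1$. By (5) and (8),
$$\log m(t_i)\sim\log m_*,\qquad m(t_{i+1})=o(m(t_i)),\qquad Hm(t_i)=o(s_i),\qquad s_{i+1}=o(s_i).$$

By Lemma 2(a,c) and the Lindeberg theorem, the variables $S(t_i)/s_i$ converge to independent standard normals. By (6), $D(t_i)=2S(t_i)+o_P(s_i)$. Hence $\max_{i\le K}D(t_i)\ge s_K$ with probability at least $1-\mathbb P(G\le1)^K-o(1)$.

On the other hand, (6), (7), and (9) give $D(\theta)\le o_P(s_K)$ uniformly for $\theta\ge t_{K+1}$. So, with the same limiting probability, $\hat\theta<t_{K+1}$ and $F\ge m(t_{K+1})/2$. Let $K\to\infty$. ∎

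## 6. DISCUSSION AND LIMITATIONS

In model (1), a wide range of thresholds selects the right genes, yet cross-validation may miss the whole range. Within C2, more patients do not help. The remedies within cross-validation are more repeats and a smaller training fraction, and a large pathway needs both. The size of a cross-validated gene list is therefore not a reliable estimate of the size of the pathway.

The results have the following limitations.

- They concern selection. They do not say that the cross-validated predictor is poor.
- The model has one factor, a Gaussian outcome, and independent noise genes. The failures are counterexamples for any larger model class, but the positive results need not extend.
- We search over all thresholds, treat the means as known, and do not standardize genes by their sample variances.
- The statements are asymptotic, and we do not treat the boundary case $m_*\asymp1$.

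## APPENDIX: PROOFS OF LEMMAS 1 AND 2

### A.1 Proof of Lemma 1

We drop the index $I$. All bounds below hold w.o.p. The training data determine at most $p+1$ selected sets, so bounds on the validation data hold for all of them at once.

Let $\boldsymbol\Sigma=\mathbf I+\mathbf a\mathbf a^T$ and $\mathbf b_*=\beta\mathbf a/(1+\lambda)$. Then $Y=X^T\mathbf b_*+\eta$, where $\eta$ is independent of $X$ and has variance $\sigma^2=\tau^2+\beta^2/(1+\lambda)$. On the validation set, write $\mathbf y'=\boldsymbol\mu+\boldsymbol\eta$ with $\boldsymbol\mu=\mathbf X'\mathbf b_*$.

Part (d) follows from the representation $z_j^I=a_j\mathbf U_I^T\mathbf y_I/\|\mathbf y_I\|+\mathrm N(0,1)$ and standard tail bounds.

*Step 1: Gram matrices.* The singular values of an $n\times l$ standard Gaussian matrix, $l\le n$, lie within $\sqrt l+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). Take $x=L\sqrt{m_1}$ and apply a union bound. For every set $\mathcal S$ consisting of $\mathcal P$ and at most $2m_1$ noise genes, the training matrix satisfies
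$$(1-\vartheta)n\boldsymbol\Sigma_{\mathcal S}\preceq\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S}\preceq(1+\vartheta)n\boldsymbol\Sigma_{\mathcal S},\qquad\vartheta=CkL^{5/2}/\sqrt n.\tag{A.1}$$
For the pathway matrix $\mathbf X_1$ alone, this holds with $\vartheta_0=C(\sqrt k+L)/\sqrt n$.

Thus $d^2\sim n\lambda$, and the other eigenvalues of $\mathbf X_1^T\mathbf X_1$ are $n\{1+O(\vartheta_0)\}$. It follows that
$$\mathbf f^T\boldsymbol\Sigma\mathbf f\le2\|\mathbf f\|^2\quad\text{for all }\mathbf f\perp\mathbf w.\tag{A.2}$$

In an orthonormal basis beginning with $\mathbf a/\|\mathbf a\|$, the matrix $\mathbf X_1^T\mathbf X_1/n$ has an off-diagonal block of norm at most $\vartheta_0\sqrt{1+\lambda}$ and a lower block of norm at most 2. The eigenvector equation gives
$$\tan^2\angle(\mathbf w,\mathbf a)\le C\vartheta_0^2/k.\tag{A.3}$$

*Step 2: An arbitrary direction.* Let $\mathbf f\ne0$ depend only on the training data, and put $s(\mathbf f)=1-\operatorname{corr}^2(X^T\mathbf f,X^T\mathbf b_*)$. The form of $\boldsymbol\Sigma$ gives
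$$\sin^2\angle(\mathbf f,\mathbf a)\le(1+\lambda)s(\mathbf f)\le\tan^2\angle(\mathbf f,\mathbf a).\tag{A.4}$$

Let $\Pi$ be the projection onto $\mathbf X'\mathbf f$, and let $B=\|\boldsymbol\mu-\Pi\boldsymbol\mu\|$. Then $B^2$ is distributed as $\operatorname{var}(X^T\mathbf b_*)\,s(\mathbf f)\,\chi^2_{n'-1}$, so $B^2\asymp ns(\mathbf f)$. Since $\boldsymbol\eta$ is independent of $\mathbf X'$,
$$\|\mathbf y'-\Pi\mathbf y'\|^2=\|\boldsymbol\eta\|^2+B^2+O(LB+L^2),\qquad\|\boldsymbol\mu-\Pi\mathbf y'\|\le B+CL.\tag{A.5}$$

*Step 3: The fit on $\mathcal P$.* Let $b$ be its slope and $\boldsymbol\phi=b\mathbf X'\mathbf w$ its prediction, so that $\mathbf r=\mathbf y'-\boldsymbol\phi$. We claim that
$$\|\mathbf r-\boldsymbol\eta\|=\|\boldsymbol\mu-\boldsymbol\phi\|\le CL,\qquad\|\mathbf r\|^2=\|\boldsymbol\eta\|^2+O(L^2).\tag{A.6}$$
For (LR), this follows from (A.5), because (A.3) and (A.4) give $ns(\mathbf w)\le CL^2$.

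For (SE), $b=\mathbf y_I^T\mathbf X_1\mathbf w/d^2=\mathbf b_*^T\mathbf w+O(L/d)$. By (A.2) and (A.3),
$$(b\mathbf w-\mathbf b_*)^T\boldsymbol\Sigma(b\mathbf w-\mathbf b_*)\le CL^2/n.$$
The vector $\boldsymbol\mu-\boldsymbol\phi$ is independent of $\boldsymbol\eta$, and (A.6) follows.

Consequently $b\sim\beta/\sqrt\lambda$ and $\|\mathbf r\|\sim\tau\sqrt{n'}$. The claim about $\mathbf r$ in (a) holds because $\operatorname{var}(\eta-\tau\varepsilon)\to0$. The claim about $\mathbf u$ holds because $\|d\mathbf u-(\mathbf a^T\mathbf w)\mathbf U_I\|\le2\sqrt n$.

*Step 4: Proof of (b).* By (A.5) and (A.6), it suffices to show that $ns(\mathbf w_\theta)\ge cL^3$. This covers (SE) as well, since the training slope cannot fit the validation data better than the refitted slope. The empty model is immediate.

If a gene $j\in\mathcal P$ is dropped, then $\sin^2\angle(\mathbf w_\theta,\mathbf a)\ge a_j^2/\lambda$. Hence $ns(\mathbf w_\theta)\ge cn/k^2\ge cN^\delta$.

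Now let $\theta\le\theta_1$. Let $\mathbf X_2$ hold the selected noise genes, and put $\mathbf g=\mathbf X_2^T\mathbf u$. By (a), $\operatorname{corr}(g_j,z_j^I)\to\psi$. So a noise gene that passes $\theta_1$ has $|g_j|\ge1$ with conditional probability at least $1/2$. A binomial bound gives $\|\mathbf g\|^2\ge m_1/4$.

The leading left singular vector $\tilde{\mathbf u}$ of $(\mathbf X_1,\mathbf X_2)$ satisfies
$$\|\mathbf X_1^T\tilde{\mathbf u}\|^2+\|\mathbf X_2^T\tilde{\mathbf u}\|^2\ge d^2+\|\mathbf g\|^2,\qquad\|\mathbf X_1^T\tilde{\mathbf u}\|^2\le d^2.$$
The noise genes therefore carry at least the fraction $\|\mathbf g\|^2/(d^2+\|\mathbf g\|^2)$ of $\|\mathbf w_\theta\|^2$. By (A.4), $ns(\mathbf w_\theta)\ge c\min(n/k,m_1/k^2)\ge cL^3$.

*Step 5: The perturbed loadings.* Let $\theta_1\le\theta\le L$. All of $\mathcal P$ is kept, and $M=M_I(\theta)\le2m_1$. We may assume $M\ge1$. Write $\prec$ for an inequality up to a fixed power of $L$, and put $E=\vartheta M/k^2$. Then
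$$\|\mathbf g\|\prec\sqrt M,\qquad M/k^2\prec1,\qquad\vartheta\prec N^{-\delta/2}.$$
So it suffices to prove (c) with an error $\prec E$.

Consider the Gram matrix of $(\mathbf X_1,\mathbf X_2)$ in an orthonormal basis beginning with $\mathbf w$. Its first entry is $d^2$, and the rest of its first column is $d(\mathbf 0,\mathbf g)$. By (A.1) and (A.2), its lower block is $n\mathbf I+\mathbf T$ with $\|\mathbf T\|\le Cn\vartheta$.

Let $\ell\ge d^2$ be the leading eigenvalue, and scale its eigenvector as $\mathbf w+\mathbf f$ with $\mathbf f\perp\mathbf w$. Then
$$\mathbf f=d\{(\ell-n)\mathbf I-\mathbf T\}^{-1}(\mathbf 0,\mathbf g),\qquad\ell-d^2=d(\mathbf 0,\mathbf g)^T\mathbf f.$$
Thus $\|\mathbf f\|\le2\|\mathbf g\|/d$ and $\ell-d^2\le2\|\mathbf g\|^2\le Cn\vartheta$. Expanding the inverse gives
$$\Big\|\mathbf f-\frac{d}{d^2-n}(\mathbf 0,\mathbf g)\Big\|\le\frac{C\vartheta\|\mathbf g\|}{kd}.\tag{A.7}$$

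*Step 6: Proof of (c).* Put
$$\boldsymbol\zeta=b\mathbf X'\mathbf f,\qquad\boldsymbol\zeta_0=\kappa\mathbf X_2'\mathbf g,\qquad\kappa=\frac{bd}{d^2-n}\sim\frac{\beta}{\lambda\sqrt n}.$$
By (A.2) and (A.7), $\|\boldsymbol\zeta-\boldsymbol\zeta_0\|\prec E$. The line spanned by $\boldsymbol\zeta-\boldsymbol\zeta_0$ is independent of $\boldsymbol\eta$, so (A.6) gives $|\mathbf r^T(\boldsymbol\zeta-\boldsymbol\zeta_0)|\prec E$.

Given the training data and $\mathcal G$, the vector $\boldsymbol\zeta_0$ is $\mathrm N(\mathbf 0,\kappa^2\|\mathbf g\|^2\mathbf I)$. Hence $\|\boldsymbol\zeta_0\|$, $|\mathbf r^T\boldsymbol\zeta_0|$, and $|\boldsymbol\phi^T\boldsymbol\zeta_0|$ are all $\prec\sqrt M/k$. Up to an error $\prec E$,
$$\|\mathbf r\|^2-\|\mathbf r-\boldsymbol\zeta\|^2=2\kappa\|\mathbf r\|\sum_jg_je_j-\kappa^2n'\|\mathbf g\|^2,\tag{A.8}$$
where the sum runs over the selected noise genes.

For (LR), the new residual sum of squares is
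$$\|\mathbf r-\boldsymbol\zeta\|^2-\frac{\{(\mathbf r-\boldsymbol\zeta)^T(\boldsymbol\phi+\boldsymbol\zeta)\}^2}{\|\boldsymbol\phi+\boldsymbol\zeta\|^2}.$$
Since $\mathbf r\perp\boldsymbol\phi$ and $\|\boldsymbol\phi\|^2\asymp n$, the last term is $\prec M/(nk^2)+E^2\prec E$. Linearizing the logarithm adds an error $\prec M/(nk^2)\prec E$. This proves (c) with $c_I=c_I'=\kappa n'/\|\mathbf r\|\sim c_0$.

For (SE), the new slope on $\mathbf w+\mathbf f$ is
$$\tilde b=\frac{\mathbf y_I^T(\mathbf X_1,\mathbf X_2)(\mathbf w+\mathbf f)}{\ell(1+\|\mathbf f\|^2)}.$$
The old numerator is $bd^2\asymp n\sqrt k$. By (A.7), the pathway part of $\mathbf f$ changes it by a relative amount $\prec E/\sqrt n$. By (d), the noise part changes it by a relative amount $\prec M/(nk)\prec E/\sqrt n$. The relative change in the denominator is also $\prec M/(nk)$.

So the change of slope adds to $\boldsymbol\zeta$ a vector of norm $\prec E$ that is independent of $\boldsymbol\eta$, and (A.8) remains valid. This proves (c) with $c_I=\kappa\|\mathbf r\|/\tau^2$ and $c_I'=\kappa\sqrt{n'}/\tau$. Both are asymptotic to $c_0$.

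*Step 7: The moment bound.* Criterion (LR) lies between 0 and $n'\|\mathbf y'\|^2$ divided by the residual sum of squares. That sum is stochastically at least $\sigma^2\chi^2_{n'-1}$. For (SE), the fitted coefficient vector has norm at most $\|\mathbf y_I\|/\min_j\|\mathbf x_{I,j}\|$. Chi-squared variables with many degrees of freedom have bounded inverse moments of any fixed order. Summing over the selected sets gives $\mathbb E\sup_\theta D_I^2\le p^C$. ∎

### A.2 Proof of Lemma 2

We consider one noise gene and drop its index. Given $\mathcal G$, the correlations among its scores are inner products of unit vectors.

Let $I$ and $J$ belong to different repeats. W.o.p., $|I\cap J|=\rho^2N+O(L\sqrt N)$. Lemma 1(a) and concentration of sums then give, w.o.p.,
$$\begin{gathered}\operatorname{corr}(z^I,z^J)=\rho+O(L/\sqrt N),\qquad\operatorname{corr}(z^I,z)\to\sqrt\rho,\qquad\operatorname{corr}(g^I,z^I)\to\psi,\\ \operatorname{corr}(g^I,z^J)\to\rho\psi,\qquad\operatorname{corr}(e^I,z^J)\to\chi:=\{\rho(1-\rho)(1-\psi^2)\}^{1/2}.\end{gathered}$$
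For two different folds of one repeat, $\operatorname{corr}(z^I,z^J)\to(V-2)/(V-1)<1$.

By Markov's inequality, with probability tending to 1, these statements and Lemma 1(a) fail for at most a fraction $p^{-5}$ of the splits and of the pairs. This is the event in the lemma. The exceptions contribute $O(c_0^ip^{-5})$ to a single gene's moment of order $i$ in the $c_I,c_I'$. This is negligible below.

We also use an elementary bound, obtained by truncating at a large multiple of $\sqrt L$. For standard normals $G_1,\dots,G_l$ with $l\le6$ and any event $\mathcal A$,
$$\mathbb E[\,|G_1\cdots G_l|;\mathcal A]\le CL^{l/2}\mathbb P(\mathcal A)+O(p^{-10}).\tag{A.9}$$

*Proof of (a).* Put $\xi^I_\theta=1^I(\theta)c_Ig^Ie^I$. Since $e^I$ is independent of $(z^I,g^I)$, we have $\mathbb E\xi_\theta^I=0$. Given $|z^I|\ge\theta$, the ratio $|g^I|/t$ tends to $\psi$ in every moment. Hence $\mathbb EQ\sim hm$ and
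$$p\,\mathbb E\xi^I_\theta\xi^I_{\theta'}\sim h\min(m,m').\tag{A.10}$$
These diagonal terms have total weight $1/(VR)$.

For $I,J$ in different repeats, the bivariate Mills ratio (Savage 1962) gives
$$\mathbb P(z^I\ge\theta,z^J\ge\theta')\sim\frac{(1+\rho)^2}{2\pi t^2\sqrt{1-\rho^2}}\exp\Big\{-\frac{\theta^2+\theta'^2}{2(1+\rho)}-\frac{\rho(\theta-\theta')^2}{2(1-\rho^2)}\Big\}.\tag{A.11}$$
The error $O(L/\sqrt N)$ in the correlation does not affect this equivalence.

Given this event, $(z^I,z^J)/t\to(1,1)$ in every moment. Regression on $(z^I,z^J)$ shows that $g^I/t\to\psi$ and $e^I/t\to\chi/(1+\rho)$, and likewise for $J$. The event with both signs negative contributes equally. The events with opposite signs are polynomially less likely, and are negligible by (A.9). Therefore
$$\mathbb E\xi^I_\theta\xi^J_{\theta'}\sim\frac{2c_0^2\psi^2\chi^2t^4}{(1+\rho)^2}\,\mathbb P(z^I\ge\theta,z^J\ge\theta').$$
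Multiplying by $p$ and using (5) and (A.11) gives the second term of the covariance.

For any two distinct splits, the probability of passing both screens is at most $e^{-(1+c)t^2/2}$. So their cross-moment is polynomially smaller than the diagonal moment in (A.10). Pairs within one repeat have total weight at most $1/R$ and are therefore negligible. For the same reason, the weight $1-1/R$ of the other pairs may be replaced by 1.

*Proof of (b).* Part (a) gives $\operatorname{var}S\asymp Hv(m)$. The diagonal terms of $\mathbb E\Psi_\theta^2$ are given by (A.10). By (A.9) and (A.11), absolute values do not increase the order of the other terms. Similarly,
$$\operatorname{var}Q\le Cc_0^4L^2\{m/R+p\,\mathbb P(|z^I|\ge\theta,|z^J|\ge\theta)\}\le CH^2v(m).$$

*Proof of (c).* We truncate the full-sample score, as one does for sums of random exponentials (Ben Arous, Bogachev, and Molchanov 2005). Put $\Psi=\Psi_\theta/c_0$, $s^2=Hv(m)/c_0^2$, and $q=m/p$. Powers of $L$ are $q^{o(1)}$, and
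$$s^2/p\ge c\,(Lq/R+q^{1+\gamma}).\tag{A.12}$$

Let $\Lambda(x)=(1-\sqrt\rho\,x)_+^2/(1-\rho)$. Under the limiting covariance, scores from different repeats are independent $\mathrm N(\sqrt\rho\,z,1-\rho)$ given $z$. This covariance is nonsingular. So for $i\le3$ splits from different repeats and a fixed interval $\mathcal X\subseteq[0,\infty)$, the Gaussian density gives
$$\mathbb P(\text{all }i\text{ pass},\ |z|/\theta\in\mathcal X)\le q^{\inf_{\mathcal X}\{x^2+i\Lambda(x)\}+o(1)}.\tag{A.13}$$

For $i=1$, the function $x^2+i\Lambda(x)$ has its unique minimum, 1, at $\sqrt\rho$. For $i=2$, it has its unique minimum, $1+\gamma$, at $x_2=2\sqrt\rho/(1+\rho)>\sqrt\rho$. Since $\Lambda(x_2)=\gamma/(1+\rho)>\gamma/2$, we can fix $x_0>x_2$ with $\Lambda(x_0)>\gamma/2$. Now
$$\mathbb E[\Psi^2;\Psi>\epsilon s]\le\mathbb E[\Psi^2;|z|>x_0\theta]+\frac{\mathbb E[\Psi^3;|z|\le x_0\theta]}{\epsilon s}.$$
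By (A.9) and (A.13), the first term is at most $q^c(q/R+q^{1+\gamma})$, which is $o(s^2/p)$.

For the second term, expand the cube over repeats. By Jensen's inequality and the independence of $e^I$ from $(z^I,g^I)$, triples within one repeat contribute at most $CL^{3/2}q/R^2$. By (A.12), this is $O\{(mR)^{-1/2}s^3/p\}=o(s^3/p)$.

Because $\Lambda$ is nonincreasing, (A.9) and (A.13) bound the contribution of triples from two or three repeats by
$$q^{\Lambda(x_0)+o(1)}(q/R+q^{1+\gamma}).$$
This is also $o(s^3/p)$, since $s\ge cq^{\gamma/2}$ and $\Lambda(x_0)>\gamma/2$. ∎

## REFERENCES

Bair, E., Hastie, T., Paul, D., and Tibshirani, R. (2006), "Prediction by Supervised Principal Components," *Journal of the American Statistical Association*, 101, 119–137.

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005), "Limit Theorems for Sums of Random Exponentials," *Probability Theory and Related Fields*, 132, 579–612.

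Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. I, Amsterdam: North-Holland, pp. 317–366.

Giglio, S., Xiu, D., and Zhang, D. (2023), "Prediction When Factors Are Weak," working paper, University of Chicago.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

Leng, C., Lin, Y., and Wahba, G. (2006), "A Note on the Lasso and Related Procedures in Model Selection," *Statistica Sinica*, 16, 1273–1284.

Lyu, Z., Tai, W. M., Kolar, M., and Aragam, B. (2024), "Inconsistency of Cross-Validation for Structure Learning in Gaussian Graphical Models," arXiv:2312.17047.

Maillard, G. (2021), "Local Asymptotics of Cross-Validation in Least-Squares Density Estimation," arXiv preprint.

Meinshausen, N., and Bühlmann, P. (2006), "High-Dimensional Graphs and Variable Selection With the Lasso," *The Annals of Statistics*, 34, 1436–1462.

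——— (2010), "Stability Selection," *Journal of the Royal Statistical Society*, Ser. B, 72, 417–473.

Paul, D., Bair, E., Hastie, T., and Tibshirani, R. (2008), "'Preconditioning' for Feature Selection and Regression in High-Dimensional Problems," *The Annals of Statistics*, 36, 1595–1618.

Savage, I. R. (1962), "Mills' Ratio for Multivariate Normal Distributions," *Journal of Research of the National Bureau of Standards*, 66B, 93–96.

Shao, J. (1993), "Linear Model Selection by Cross-Validation," *Journal of the American Statistical Association*, 88, 486–494.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yang, Y. (2007), "Consistency of Cross Validation for Comparing Regression Procedures," *The Annals of Statistics*, 35, 2450–2473.

Zhang, P. (1993), "Model Selection via Multifold Cross Validation," *The Annals of Statistics*, 21, 299–313.
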